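\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm, right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newenvironment{pde}{\left\{\begin{array}{rll}}{\end{array}\right.}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\ball}{\mathbb B}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}

\allowdisplaybreaks

\begin{document}

\title[Shallow ReLU$^\alpha$-networks on convex polytopes]{The Dirichlet problem on convex polytopes and shallow ReLU$^\alpha$-networks: Barron regularity for $\alpha<1$ and the worst-case cost in the number of facets}
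\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Poisson equation with Dirichlet boundary values on a convex polytope with $m$ facets inside the unit ball of $\R^d$, for data of norm at most one in the Barron space of the activation function ReLU$^\alpha$. For $0<\alpha<1$, the solution lies in the same Barron space and has norm at most $(2m)^{O(m)}$, regardless of the dimension and of the shape of the polytope. For $\alpha\geq1$, such regularity fails on some polygons. For every $\alpha>0$ and $e^{-m}\leq\eps\leq m^{-10}$, a shallow network of width $\exp\big(O(\sqrt{m\log(1/\eps)}\,\log\log(1/\eps))\big)$ approximates the solution uniformly to accuracy $\eps$. For large $m$, both exponents are optimal up to a constant factor in the worst case over all dimensions and polytopes. The lower bound on the width allows arbitrary locally bounded Borel activation functions and unrestricted weights.
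\end{abstract}

\maketitle

\section{Introduction}

Neural networks have become a common ansatz class for the numerical solution of partial differential equations (PDEs), particularly in dimensions where meshes are out of reach. The Deep Ritz method \cite{EY18} and physics-informed neural networks \cite{RPK19} use different loss functions, but neither can succeed unless some network of manageable size is close to the solution. This leads to a problem in regularity theory: Do data which are described by small networks give rise to solutions with the same property?

We consider the boundary value problem
\begin{equation}\label{eq pde}
\begin{pde}
-\Delta u &= f &\text{in }\Omega\\
u &= g &\text{on }\partial\Omega
\end{pde}
\end{equation}
and shallow networks
\begin{equation}\label{eq network}
F(x)=\sum_{j=1}^N a_j\,\sigma_\alpha(w_j\cdot x+b_j),\qquad \sigma_\alpha(z)=\max\{z,0\}^\alpha,\quad\alpha>0.
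\end{equation}
The size of $F$ is measured by its width $N$ or by its coefficient sum $\sum_j|a_j|(|w_j|+|b_j|)^\alpha$. Limits of networks with bounded coefficient sum form the Barron space $\B_\alpha$, whose theory goes back to \cite{Bar93}.

Elliptic equations have been studied in various Barron classes on the whole space \cite{EW20,CLL21}, and on the cube with homogeneous boundary conditions and data given by trigonometric series \cite{LLW21,CH25}. For deep networks and Dirichlet conditions, see \cite{GH22}. General Barron boundary values are more delicate. E and Wojtowytsch \cite{EW20} observed that their harmonic extension need not be a Barron function. Vaishampayan and Wojtowytsch \cite{VW24} found that on a half-space, the outcome depends on the activation: Harmonic extension preserves $\B_\alpha$ for $0<\alpha<1$, while for integer $\alpha$ it fails to do so by a logarithm. For $\alpha=1$, Wojtowytsch \cite{Woj26} obtained the logarithmic approximation result also on rectangles in the plane, with constants that may depend on the side lengths. More general compact domains and lower bounds are left open in these two works. We address the following questions.

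\begin{enumerate}
\item Are there bounded domains, in every dimension, on which data in $\B_\alpha$ always have a solution in $\B_\alpha$?
\item On such domains, how large does a shallow network have to be to reach a given accuracy, and which features of the domain matter?
\end{enumerate}

We answer both for convex polytopes. Let $\Omega$ be a convex polytope with $m$ facets in the unit ball of $\R^d$. For $0<\alpha<1$, we prove in Theorem \ref{theorem regularity} that
\begin{equation}\label{eq intro regularity}
\|u\|_{\B_\alpha(\Omega)}\leq (2m)^{Cm}\big(\|f\|_{\B_\alpha(\Omega)}+\|g\|_{\B_\alpha(\partial\Omega)}\big),
\end{equation}
where $C$ depends only on $\alpha$. The dimension, the angles and the aspect ratio of $\Omega$ do not enter. For each $\alpha\geq1$, there are polygons and data for which $u\notin\B_\alpha$.

The answer to the second question is governed by the quantity
\begin{equation}\label{eq Phi}
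\Phi(m,\eps)=\sqrt{mL}\,\log(2L),\qquad L=\min\{m,\log(1/\eps)\},
\end{equation}
with $\Phi(m,0)=m\log(2m)$. For every $\alpha>0$, $0<\eps\leq1/3$ and data of norm at most one, a network of width and coefficient sum at most $\eps^{-C}e^{C\Phi(m,\eps)}$ approximates $u$ uniformly to accuracy $\eps$ (Theorem \ref{theorem upper}). Conversely, for large $m$ and $\eps\leq m^{-10}$, there is a simplex on which the solution for $f=1$, $g=0$ requires $e^{c\Phi(m,\eps)}$ neurons, with no restriction on the weights and for any locally bounded Borel activation (Theorem \ref{theorem lower}). Thus for $\alpha<1$, large $m$ and all $0\leq\eps\leq m^{-10}$, the logarithm of the worst-case Barron norm has the exact order $\Phi(m,\eps)$ (Corollary \ref{corollary law}). The case $\eps=0$ says that the constant in \eqref{eq intro regularity} is optimal up to the value of $C$. Finally, for every $\kappa>0$ there are polytopes with polynomially many facets in $d$ on which polynomial accuracy requires width $\exp(d^{1-\kappa})$ (Theorem \ref{theorem curse}).

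All of these results are tied to one function, the minimum of $m$ numbers. Brownian scaling expresses solutions of \eqref{eq pde} through minima of randomly weighted distances to the facets. Regarding these distances as independent variables restores the homogeneity which was exploited on the half-plane in \cite{VW24}. In the other direction, the minimum can be read off from the solution on a flat simplex.

Several ingredients come from other areas. The square root in \eqref{eq Phi} stems from the approximate degree of the Boolean AND function \cite{BCWZ99,dW08}; polynomials of this type were applied to intersections of half-spaces in \cite{KOS04}. Our rank estimate follows the scheme of Razborov's lower bound for set disjointness \cite{Raz03}. The additional logarithm comes from the harmonic weights familiar from triangular truncation and the greater-than function \cite{KP70,BW16}. Reducing ridge functions to ridge polynomials is a standard device in ridge approximation \cite{Mai99}. The closest lower bound we know is due to Safran, Reichman and Valiant \cite{SRV24}: With exponentially bounded weights, approximating the maximum of $d$ numbers in $L^2$ to accuracy $d^{-C\ell}$ requires width of order $d^\ell$. Lower bounds with unrestricted weights for other targets can be found in \cite{DS27}.

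The paper is structured as follows. Section \ref{section barron} collects facts on Barron spaces and ridge functions. Section \ref{section pde} treats \eqref{eq pde}: regularity in Section \ref{section regularity}, approximation in Section \ref{section upper} and lower bounds in Section \ref{section lower}. We discuss limitations in Section \ref{section open}. Two computations are carried out in the appendices.

\subsection{Concepts and Notation}
We write $|\cdot|$ for the Euclidean norm, $\ball$ for the closed unit ball and $\langle t\rangle=1+|t|$. Polytopes are open, bounded, convex and non-empty. The constants $c,C>0$ may change between lines and depend only on $\alpha$, unless we say otherwise. The letter $A$ stands for any quantity of the form $(2m)^{Cm}$. A \emph{ridge function} is a function $x\mapsto\varphi(w\cdot x)$ with a locally bounded Borel profile $\varphi$. Approximation errors are suprema over the set in question.

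A finite complex measure $\nu$ \emph{represents} a function $F$ on a set $D$ if $F(x)=\int e^{\ii\theta\cdot x}\d\nu(\theta)$ for all $x\in D$. We call its total variation $\|\nu\|$ the \emph{mass}. Affine changes of variables do not increase the mass, and products are represented by convolutions. All representing measures below are given by explicit formulas and depend measurably on their parameters.

An \emph{$(R,\delta)$-trapezoid} is a function on $\R$ which equals one on an interval of length $R$, decreases linearly to zero over length $\delta$ on either side, and vanishes elsewhere. Its Fourier transform is bounded by $\min\{R+\delta,\,2/|\theta|,\,4/(\delta\theta^2)\}$. It is therefore represented by a measure with
\begin{equation}\label{eq trapezoid}
\|\nu\|\leq C\log(2+R/\delta),\qquad \int|\theta|^{1/2}\d|\nu|\leq C\delta^{-1/2}.
\end{equation}

\section{Barron spaces and ridge functions}\label{section barron}

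\subsection{Construction}
For $D\subseteq\ball$, the norm $\|F\|_{\B_\alpha(D)}$ is the least total variation of a signed measure $\mu$ on $\{(w,b):|w|+|b|=1\}$ such that
\[
F(x)=\int\sigma_\alpha(w\cdot x+b)\d\mu(w,b)\qquad\text{for all }x\in D.
\]
By homogeneity, this is the norm used in \cite{VW24}. Constants are neurons with $w=0$. By weak-$*$ compactness, the minimum is attained, so $F$ extends to $\ball$ with the same norm. For the same reason, the unit ball of $\B_\alpha(D)$ is closed in the topology of pointwise convergence. Since it is convex, the Hahn--Banach theorem shows that a pointwise superposition $\int F_z\d\nu(z)$ of functions of norm at most one has norm at most $\|\nu\|$.

We need two simple facts about one-dimensional profiles. The first is in the spirit of \cite{HSSB24}.

\begin{lemma}\label{lemma profile}
Let $j=\lceil\alpha\rceil+2$, $\|\varphi\|_{C^j([-2,2])}\leq1$ and $|e|=1$. Then $x\mapsto\varphi(e\cdot x)$ has norm at most $C$ in $\B_\alpha(\ball)$. For every $N$, a network \eqref{eq network} of width $N$ and coefficient sum at most $C$ approximates it on $\ball$ within $CN^{-\min\{\alpha,1\}}$.
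\end{lemma}

\begin{proof}
After multiplying by a cut-off function which equals one on $[-1,1]$, we may assume that $\varphi$ is supported in $(-2,2)$. The Riemann--Liouville integrals $I^\beta$ based at $-2$ satisfy $\varphi=I^j\varphi^{(j)}=I^{\alpha+1}I^{j-\alpha-1}\varphi^{(j)}$. Hence
\[
\varphi(s)=\int_{-2}^1\sigma_\alpha(s-t)\,\psi(t)\d t\quad\text{for }|s|\leq1,\qquad \psi=\frac{I^{j-\alpha-1}\varphi^{(j)}}{\Gamma(\alpha+1)},\qquad|\psi|\leq C.
\]
For the second claim, round $t$ inside $\sigma_\alpha$ to a uniform grid with $N$ points.
\end{proof}

\begin{lemma}\label{lemma source}
For $f\in\B_\alpha(\ball)$, there is $U$ with $-\Delta U=f$ in the interior of $\ball$ and $\|U\|_{\B_\alpha(\ball)}\leq C\|f\|_{\B_\alpha(\ball)}$.
\end{lemma}

\begin{proof}
It suffices to treat $f(x)=\sigma_\alpha(|w|\,e\cdot x+b)$ with $|e|=1=|w|+|b|$. If $|b|\geq3|w|$, then $s\mapsto\sigma_\alpha(|w|s+b)$ is uniformly smooth on $[-2,2]$. We integrate it twice and apply Lemma \ref{lemma profile}. Otherwise, take $U(x)=-|w|^\alpha\int_0^4t\,\sigma_\alpha(e\cdot x+b/|w|-t)\d t$.
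\end{proof}

\subsection{Fourier representations and finite networks}
One can pass between neurons and plane waves at a polynomial cost which does not depend on $d$.

\begin{lemma}\label{lemma fourier}
Let $0<\eps\leq1/3$ and $B\geq1$.
\begin{enumerate}
\item If $\|F\|_{\B_\alpha(\ball)}\leq1$, then $F$ is within $\eps$ on $\ball$ of a real function represented by a measure with $\int(1+|\xi|)^3\d|\mu|(\xi)\leq\eps^{-C}$.
\item If $F$ is represented by a measure with $\int(1+|\xi|^{1/2})\d|\mu|(\xi)\leq B$, then $\mathrm{Re}\,F$ is within $\eps$ on $\ball$ of a network \eqref{eq network} whose width and coefficient sum are at most $(B/\eps)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, cut off $\sigma_\alpha$ outside $[-2,2]$ and mollify at scale $c\,\eps^{1/\min\{\alpha,1\}}$. The result $\varphi$ is within $\eps$ of $\sigma_\alpha$ on $[-1,1]$, and $\int\langle s\rangle^3|\hat\varphi(s)|\d s\leq C\|\varphi\|_{C^5}\leq\eps^{-C}$. Replace $\sigma_\alpha$ by $\varphi$ in the representation of $F$.

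For the second, discard the frequencies $|\xi|>R:=(3B/\eps)^2$, which costs at most $\eps/3$. What remains is $B'\,\E\cos(\xi\cdot x+b)$ with $B'\leq B$ and a random pair $(\xi,b)$ such that $|\xi|\leq R$. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT91}, the average of $N$ independent samples has expected uniform error at most $CB(1+R)N^{-1/2}$ on $\ball$. Choose $N$ so that this is at most $\eps/3$, and approximate each cosine within $\eps/(3B)$ by Lemma \ref{lemma profile}.
\end{proof}

\subsection{Ridge functions and ridge polynomials}
The next lemma is the reason why our lower bounds need no assumption on the weights.

\begin{lemma}\label{lemma ridge}
Let $\phi$ be $1$-Lipschitz on $\ball\subseteq\R^n$ and within $\eps$ of a sum of $N$ ridge functions. Then $\phi$ is within $2\eps$ of a sum $P$ of $N$ ridge polynomials of degree at most $D=\lceil2n/\eps^2\rceil$. For any families of vectors $p_a,q_b\in\R^n$, the matrix $\big(P(p_a+q_b)\big)_{a,b}$ has rank at most $N(D+1)$.
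\end{lemma}

\begin{proof}
View functions on $\ball$ as functions on the sphere $S^n\subseteq\R^{n+1}$ which ignore the last coordinate. Let $QF(z)$ be the mean of $F(z')$ under the probability density on $S^n$ proportional to $(1+z\cdot z')^D$. Under this density, $|z-z'|^2/4$ has the Beta distribution with parameters $(n/2,n/2+D)$. Hence $\E|z-z'|^2=2n/(n+D)\leq\eps^2$, and $|F-\phi|\leq\eps$ implies $|QF-\phi|\leq2\eps$.

Now let $F(z')=\varphi(w\cdot z')$ with $|w|=1$. Write $z=tw+\sqrt{1-t^2}\,e$ with a unit vector $e\perp w$, and expand
\[
(1+z\cdot z')^D=\big(1+t\,w\cdot z'+\sqrt{1-t^2}\,e\cdot z'\big)^D.
\]
By symmetry, the odd powers of $e\cdot z'$ do not contribute to $QF(z)$, and the contributions of the even powers do not depend on $e$. Thus $QF$ is a polynomial of degree at most $D$ in $t=w\cdot z$. The rank bound follows by expanding each ridge polynomial in powers of $w\cdot p_a$.
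\end{proof}

\section{\texorpdfstring{PDEs in ReLU$^\alpha$-Barron spaces on convex polytopes}{PDEs in Barron spaces on convex polytopes}}\label{section pde}

\subsection{Explicit representation formulas}
Let
\[
\Omega=\{x\in\R^d:\ell_i(x)>0\text{ for }1\leq i\leq m\}\subseteq\ball,\qquad\ell_i(x)=n_i\cdot x+c_i,\quad|n_i|=1.
\]
Let $X$ be a Brownian motion with generator $\Delta$ and $X_0=0$, and let $\tau$ be the time at which $x+X$ leaves $\Omega$. The solution of \eqref{eq pde} is
\begin{equation}\label{eq kakutani}
u(x)=\E\Big[g(x+X_\tau)+\int_0^\tau f(x+X_t)\d t\Big].
\end{equation}
Since $\Omega\subseteq\ball$, we have $\E\tau\leq1/2$ for all $x$. The Markov property then gives $\int_T^\infty\PP(\tau>t)\d t\leq2^{-T}$ for $T\in\N$. Put
\[
M_i(t)=\max_{0\leq s\leq t}(-n_i\cdot X_s),\qquad M_i=M_i(1).
\]
By the reflection principle, $M_i$ has the law of $|n_i\cdot X_1|$, so $\E M_i^{-\beta}<\infty$ for $\beta<1$. Our estimates use no information on the dependence between the $M_i$, which is why they are uniform in the shape of $\Omega$.

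\begin{lemma}\label{lemma green}
Let $r(x)=\min_i\ell_i(x)/M_i$. Then $r(x)^2$ has the law of $\tau$, and the solution of \eqref{eq pde} with $g=0$ is
\[
Gf(x)=\E\int_0^{r(x)}2\lambda\,f(x+\lambda X_1)\d\lambda.
\]
\end{lemma}

\begin{proof}
We have $\tau>t$ if and only if $M_i(t)<\ell_i(x)$ for all $i$. For $t=\lambda^2$, the vector $(X_t,M_1(t),\dots,M_m(t))$ has the law of $\lambda\,(X_1,M_1,\dots,M_m)$. Insert this in \eqref{eq kakutani}.
\end{proof}

For boundary values which depend on one more affine function $\ell_0(x)=n_0\cdot x+c_0$ with $|n_0|=1$, we lift the problem to a cone. The map $\ell=(\ell_0,\dots,\ell_m)$ sends $\Omega$ into $\OO=\R\times(0,\infty)^m$. Let $Y_t=(n_i\cdot X_t)_{i=0}^m$. For $y\in\OO$, let $\tau=\tau(y)$ be the time at which $y+Y$ leaves $\OO$; it is finite almost surely. The scaling argument above shows that the semigroup $P_tF(y)=\E[F(y+Y_t)1_{\{\tau>t\}}]$ satisfies
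\begin{equation}\label{eq scaling}
P_{\lambda^2}F(y)=\E\Big[F(y+\lambda Y_1)\prod_{i=1}^m1_{\{\lambda M_i<y_i\}}\Big].
\end{equation}
For $\theta\in\R^{m+1}$, we write
\[
e_\theta(y)=e^{\ii\theta\cdot y},\qquad\omega(\theta)=\sum_{i=0}^m\theta_in_i\in\R^d.
\]
Thus $\omega(\theta)$ is the frequency of $e_\theta\circ\ell$ in the original variable $x$. We abbreviate $\theta^*=(1,0,\dots,0)$ and $e_*=e_{\theta^*}$. For smooth $h$ with compact support in $[0,\infty)$, It\^o's formula and optional stopping yield
\begin{equation}\label{eq dynkin}
\E\big[e_*(y+Y_\tau)\,h(\tau)\big]=h(0)\,e_*(y)+\int_0^\infty(h'-h)(t)\,P_te_*(y)\d t.
\end{equation}
None of these lifted objects depends on the offsets $c_i$.

\subsection{\texorpdfstring{Small fractional powers: Regularity for $0<\alpha<1$}{Small fractional powers: Regularity}}\label{section regularity}
In this section, $0<\alpha<1$. We call $\rho\in C^2([0,\infty))$ \emph{admissible} if $\rho(0)=0$ and $\rho=0$ on $[2,\infty)$. The basic estimate concerns functions of a minimum and is proved in Appendix \ref{appendix fourier}.

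\begin{lemma}\label{lemma minimum}
Let $\rho$ be admissible and $a\in\R$. The function $\Psi_a(z)=\int_0^{\min_iz_i}\rho(\lambda)e^{\ii\lambda a}\d\lambda$ is represented on $(0,\infty)^m$ by a measure $\nu_a$ such that, for all $0\leq\beta<\beta'<1$,
\[
\int(1+|\zeta|_\infty)^\beta\d|\nu_a|(\zeta)\leq(C_{\beta,\beta'}\,m)^m\,\|\rho\|_{C^2}\,\langle a\rangle^{\beta'-1}.
\]
\end{lemma}

It implies that time averages of the semigroup gain $\alpha$ derivatives in the variable $x$. For $\Lambda>0$, put
\[
S_{\rho,\Lambda}=\int_0^\infty\rho(\lambda)\,P_{\Lambda^2\lambda^2}\d\lambda.
\]

\begin{lemma}\label{lemma smoothing}
For admissible $\rho$ and every $\theta$, the function $S_{\rho,\Lambda}e_\theta$ is represented on $\OO$ by a measure $\nu$ with
\[
\int\big(|\theta'-\theta|_1^\alpha+|\omega(\theta')|^\alpha\big)\d|\nu|(\theta')\leq A\,\|\rho\|_{C^2}\,\Lambda^{-\alpha}.
\]
\end{lemma}

\begin{proof}
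Assume that $\|\rho\|_{C^2}=1$. By \eqref{eq scaling},
\[
S_{\rho,\Lambda}e_\theta(y)=e_\theta(y)\,\E\,\Psi_a\Big(\frac{y_1}{\Lambda M_1},\dots,\frac{y_m}{\Lambda M_m}\Big),\qquad a=\Lambda\,\omega(\theta)\cdot X_1.
\]
Let $\nu$ be the expectation of the push-forward of $\nu_a$ under $\zeta\mapsto\theta'=\theta+\Lambda^{-1}(0,\zeta_1/M_1,\dots,\zeta_m/M_m)$. We have $|\theta'-\theta|_1^\alpha\leq\Lambda^{-\alpha}|\zeta|_\infty^\alpha\sum_iM_i^{-\alpha}$. Lemma \ref{lemma minimum} with $(\beta,\beta')=(\alpha,\frac{1+\alpha}2)$ therefore bounds the first term.

For the second, note that $|\omega(\theta')|^\alpha\leq|\omega(\theta)|^\alpha+|\theta'-\theta|_1^\alpha$. Lemma \ref{lemma minimum} with $(\beta,\beta')=(0,1-\alpha)$ gives
\[
|\omega(\theta)|^\alpha\,\|\nu\|\leq A\,|\omega(\theta)|^\alpha\,\E\langle\Lambda\,\omega(\theta)\cdot X_1\rangle^{-\alpha}\leq A\Lambda^{-\alpha},
\]
because a Gaussian variable has a finite moment of order $-\alpha$.
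\end{proof}

Next, we consider the paths which exit at a time of order $T$. Fix $0\leq\chi\in C_c^\infty((1,2))$, normalized so that $\int_0^\infty(\chi*\chi)(t)\d t/t=1$, and put
\[
v_T(y)=\E\big[e_*(y+Y_\tau)\,\chi(\tau/T)\big].
\]

\begin{lemma}\label{lemma window}
For $T\geq1$, the function $v_T$ is represented on $\OO$ by a measure of mass at most $A\,T^{\alpha/4}$.
\end{lemma}

\begin{proof}
Let $\delta=T^{-1/\alpha}$ and $\bar v(y)=\E\,v_T(y+\delta U)$, where $U=(0,U_1,\dots,U_m)$ with independent $U_j$ which are uniform on $[0,1]$. We estimate $v_T-\bar v$ and $\bar v$ by different formulas.

{\bf Step 1. The difference.} By \eqref{eq dynkin}, we have $v_T=S_{\rho,\sqrt T}\,e_*$ with $\rho(\lambda)=2\lambda\,(\chi'-T\chi)(\lambda^2)$. By Lemma \ref{lemma smoothing}, $v_T$ is represented by a measure $\nu$ with $\int|\theta-\theta^*|_1^\alpha\d|\nu|\leq AT$. Then $v_T-\bar v$ is represented by $(1-\E e^{\ii\delta\theta\cdot U})\,\nu$. Since $|1-e^{\ii\delta\theta\cdot U}|\leq2(\delta|\theta-\theta^*|_1)^\alpha$, this measure has mass at most $2\delta^\alpha AT=2A$.

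{\bf Step 2. The average.} Let $s_i$ be the first time at which $M_i(t)=1$. By Brownian scaling with the factor $y_i$, the paths which leave $\OO$ through the $i$-th facet alone contribute
\begin{equation}\label{eq facet}
\E\Big[e^{\ii(y_0+y_i\,n_0\cdot X_{s_i})}\;\chi(y_i^2s_i/T)\prod_{1\leq j\leq m,\,j\neq i}1_{\{y_j-y_iM_j(s_i)>0\}}\Big]
\end{equation}
to $v_T(y)$. For a fixed path, two facets are reached simultaneously only for a Lebesgue null set of $(y_1,\dots,y_m)$, so ties do not affect $\bar v$.

Fix $i$ and the path in \eqref{eq facet}, and let $R=\sqrt{2T/s_i}\,\max_jM_j(s_i)$. As functions of $y$, the first two factors are represented with mass $1$ and mass at most $C$, respectively. At points of $\OO$ where the second factor is non-zero, we have $y_j-y_iM_j(s_i)\geq-R$. Averaging over $U_j$ turns the $j$-th indicator into a function of $y_j-y_iM_j(s_i)$ which rises linearly from $0$ at $-\delta$ to $1$ at $0$. On $[-R,\infty)$, this function is one minus an $(R,\delta)$-trapezoid. The final average over $U_i$ does not increase the mass. By \eqref{eq trapezoid} and the inequality $\log t\leq(m/\gamma)\,t^{\gamma/m}$, the resulting mass is at most
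\[
\big(C\log(2+R/\delta)\big)^m\leq A\,(2+R/\delta)^\gamma,\qquad\gamma:=\alpha^2/8.
\]

It remains to take the expectation. The variable $s_i$ has the law of $M_i^{-2}$, so $\E s_i^{\pm\gamma}\leq C$. Moreover, $M_j(s_i)\leq Z_j(1+s_i)$ with the square integrable variable $Z_j=\sup_tM_j(t)/(1+t)$. The Cauchy--Schwarz inequality gives $\E R^\gamma\leq Cm\,T^{\gamma/2}$. We conclude by summing over $i$, since $\gamma\,(1/2+1/\alpha)\leq\alpha/4$.
\end{proof}

\begin{theorem}\label{theorem regularity}
Let $0<\alpha<1$. There is $C=C(\alpha)$ such that, for every $d$ and every convex polytope $\Omega\subseteq\ball\subseteq\R^d$ with $m$ facets, the solution of \eqref{eq pde} satisfies
\[
\|u\|_{\B_\alpha(\Omega)}\leq(2m)^{Cm}\big(\|f\|_{\B_\alpha(\Omega)}+\|g\|_{\B_\alpha(\partial\Omega)}\big).
\]
\end{theorem}

\begin{proof}
{\bf Step 1. Reduction to one neuron.} Subtracting the function $U$ of Lemma \ref{lemma source}, we may assume that $f=0$. By superposition, we may assume that $g=\sigma_\alpha(w\cdot x+b)$ with $|w|+|b|=1$ and $w\neq0$. Then $|u|\leq1$ and $g=|w|^\alpha\sigma_\alpha(\ell_0)$ for an affine function $\ell_0$ as above. Fix $x'\in\Omega$. It now suffices to show that the harmonic function $u$ with boundary values $\sigma_\alpha(\ell_0)$ satisfies $\|u-u(x')\|_{\B_\alpha(\Omega)}\leq A$.

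{\bf Step 2. One frequency.} Let $V(y)=\E\,e_*(y+Y_\tau)$ and
\[
h(t)=1-\int_1^\infty(\chi*\chi)(t/T)\,\frac{\mathrm dT}T.
\]
The function $h$ is smooth, equals one on $[0,2]$ and vanishes on $[4,\infty)$. By the Markov property, $P_tv_T(y)=\E[e_*(y+Y_\tau)\chi((\tau-t)/T)]$, and hence
\[
\int_0^\infty\chi(s)\,P_{Ts}v_T(y)\d s=\E\big[e_*(y+Y_\tau)\,(\chi*\chi)(\tau/T)\big].
\]
Together with \eqref{eq dynkin}, this gives the pointwise absolutely convergent decomposition
\[
V=e_*+S_{\rho_0,1}\,e_*+\int_1^\infty S_{\rho_1,\sqrt T}\,v_T\,\frac{\mathrm dT}T
\]
with the admissible functions $\rho_0(\lambda)=2\lambda(h'-h)(\lambda^2)$ and $\rho_1(\lambda)=2\lambda\chi(\lambda^2)$.

By Lemmas \ref{lemma smoothing} and \ref{lemma window}, the integrand is represented by a measure $\nu_T$ with
\[
\int|\omega(\theta)|^\alpha\d|\nu_T|\leq A\,T^{\alpha/4}\,T^{-\alpha/2},
\]
which is integrable against $\mathrm dT/T$. The first two terms are represented by measures for which the same moment is at most $A$. Let $\nu$ be the sum of all these contributions, restricted to $\{\omega(\theta)\neq0\}$. It may have infinite mass, but $|\omega(\theta)|^\alpha\nu$ is a finite measure of mass at most $A$. For $x\in\Omega$ and $s>0$ we have
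\begin{equation}\label{eq increment}
\big|e^{\ii s\theta\cdot\ell(x)}-e^{\ii s\theta\cdot\ell(x')}\big|\leq2\min\{1,s|\omega(\theta)|\},
\end{equation}
so Fubini's theorem yields
\begin{equation}\label{eq V}
V(s\ell(x))-V(s\ell(x'))=\int\big(e^{\ii s\theta\cdot\ell(x)}-e^{\ii s\theta\cdot\ell(x')}\big)\d\nu(\theta).
\end{equation}

{\bf Step 3. Integration over frequencies.} By Brownian scaling, $x\mapsto V(s\ell(x))$ is the harmonic function on $\Omega$ with boundary values $e^{\ii s\ell_0}$. The benefit of the lift is that the same $\nu$ serves for all $s$. Recall that
\[
J(t):=\int_0^\infty\frac{e^{\ii st}-1}{s^{1+\alpha}}\d s=\Gamma(-\alpha)\big(e^{-\ii\pi\alpha/2}\sigma_\alpha(t)+e^{\ii\pi\alpha/2}\sigma_\alpha(-t)\big).
\]
The numbers $e^{\pm\ii\pi\alpha/2}$ are linearly independent over $\R$, so $\sigma_\alpha=\mathrm{Re}(z_\alpha J)$ for some complex number $z_\alpha$. By \eqref{eq kakutani} and \eqref{eq V},
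\[
u(x)-u(x')=\mathrm{Re}\Big(z_\alpha\int_0^\infty\frac{V(s\ell(x))-V(s\ell(x'))}{s^{1+\alpha}}\d s\Big)
=\mathrm{Re}\Big(z_\alpha\int\big[J(\theta\cdot\ell(x))-J(\theta\cdot\ell(x'))\big]\d\nu(\theta)\Big).
\]
The exchange of integrals is justified by \eqref{eq increment}, as $\int_0^\infty\min\{1,s|\omega|\}s^{-1-\alpha}\d s=C|\omega|^\alpha$.

{\bf Step 4. The biases.} The affine function $\theta\cdot\ell$ has gradient $\omega(\theta)$. Thus $u-u(x')$ is a superposition, with total weight at most $A$, of functions
\[
x\mapsto\sigma_\alpha(e\cdot x+b)-\sigma_\alpha(e\cdot x'+b),\qquad|e|=1,\quad b\in\R.
\]
These have norm at most $C$ in $\B_\alpha(\ball)$. This is clear for $|b|\leq3$, and for $b<-3$ they vanish. For $b>3$ it follows from Lemma \ref{lemma profile}, since all derivatives of $\sigma_\alpha$ of positive order are bounded on $[1,\infty)$.
\end{proof}

\begin{remark}
The range of $\alpha$ cannot be enlarged. For $\alpha=1$, regularity fails on rectangles \cite[Theorem 1]{Woj26}; see also \cite[Section 3.3]{VW24}. For $\alpha>1$, elements of $\B_\alpha$ lie in $C^{1,\gamma}$ with $\gamma=\min\{\alpha-1,1\}$. Take a triangle with an angle $\vartheta$ such that $\pi/\vartheta<1+\gamma$, and let $f=1$, $g=0$. If $u\in C^{1,\gamma}(\overline\Omega)$, then $\nabla u$ vanishes at the vertex, so $u=O(r^{1+\gamma})$ in polar coordinates $(r,\varphi)$ around it. But Hopf's lemma and the comparison principle on a small sector give $u\geq c\,r^{\pi/\vartheta}\sin(\pi\varphi/\vartheta)$ for some $c>0$, a contradiction.
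\end{remark}

\begin{remark}
On bounded sets, $\B_\beta$ embeds into $\B_\alpha$ for $\beta>\alpha$ \cite{HSSB24}. Data in the usual ReLU-Barron space therefore have solutions in $\B_\alpha$ for all $\alpha<1$. For $1/2<\alpha<1$, normalized neurons are bounded in $H^1(\Omega)$. By Maurey's lemma \cite[Lemma 1]{Bar93}, networks \eqref{eq network} with bounded coefficient sum then approximate $u$ at the rate $N^{-1/2}$ in the energy norm, with a constant depending on $\Omega$ and $\alpha$.
\end{remark}

\subsection{Arbitrary powers: Uniform approximation}\label{section upper}
From now on, $\alpha>0$ is arbitrary. The factor $m^m$ in Lemma \ref{lemma minimum} arises from products which involve all facets at once. If we allow a small error, much shorter products suffice.

We use the following result of \cite{BCWZ99}; see also \cite{dW08}. For $2^{-m}\leq\eta\leq1/3$, there is a real polynomial of degree at most $C\sqrt{m\log(1/\eta)}$ which is within $\eta$ of $\prod_i(1-z_i)$ on $\{0,1\}^m$. We also need a bound on its coefficients. Such bounds are studied in \cite{HV22}, and a simple one is enough here.

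\begin{lemma}\label{lemma and}
For $0<\eta\leq1/3$, there are $k\leq\min\{m,C\sqrt{m\log(1/\eta)}\}$ and a polynomial $p(z)=\sum_{|S|\leq k}p_S\prod_{i\in S}z_i$ such that
\[
\Big|p(z)-\prod_{i=1}^m(1-z_i)\Big|\leq\eta\quad\text{on }[0,1]^m,\qquad\sum_S|p_S|\leq4\cdot11^k.
\]
\end{lemma}

\begin{proof}
If $\eta<2^{-m}$, take the product itself. Otherwise, take the polynomial above, reduce it to multilinear form and average it over permutations of the variables. By multilinearity, the error bound extends to $[0,1]^m$. The polynomial $q(t)=p(t,\dots,t)$ has degree at most $k$ and is bounded by $2$ on $[0,1]$. Bernstein's growth estimate gives $|q(t)|\leq2\cdot11^k$ for complex $|t|=2$. By Cauchy's estimate, the absolute values of the coefficients of $q$ sum to at most $4\cdot11^k$. This sum equals $\sum_S|p_S|$, since $p_S$ depends only on $|S|$.
\end{proof}

\begin{theorem}\label{theorem upper}
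Let $\alpha>0$. There is $C=C(\alpha)$ with the following property. Let $\Omega\subseteq\ball\subseteq\R^d$ be a convex polytope with $m$ facets, let $\|f\|_{\B_\alpha(\Omega)}+\|g\|_{\B_\alpha(\partial\Omega)}\leq1$ and let $0<\eps\leq1/3$. Then there is a network \eqref{eq network} with $\sup_\Omega|F-u|\leq\eps$ whose width and coefficient sum are at most
\[
\eps^{-C}\exp\big(C\,\Phi(m,\eps)\big).
\]
\end{theorem}

\begin{proof}
It suffices to reach the error $4\eps$.

{\bf Step 1. Plane waves.} Replace the data by their approximations $\tilde f,\tilde g$ from Lemma \ref{lemma fourier}(1). By \eqref{eq kakutani}, the solution changes by at most $2\eps$. The new solution is $\tilde g+G(\tilde f+\Delta\tilde g)$, and $\tilde f+\Delta\tilde g$ is represented by a measure $\mu$ with $\int(1+|\xi|)\d|\mu|\leq\eps^{-C}$. By Lemma \ref{lemma green}, the plane wave with frequency $\xi$ is mapped by $G$ to
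\[
G_\xi(x)=\E\int_0^\infty2\lambda\,e^{\ii\xi\cdot(x+\lambda X_1)}\,1_{\{\lambda<r(x)\}}\d\lambda.
\]

{\bf Step 2. Short products.} Let $0<\eta\leq1/3$, let $\psi$ be the $(2,\eta)$-trapezoid which equals one on $[-1,1]$, and put $Z_i=\psi\big(\ell_i(x)/(\lambda M_i)\big)$. For $x\in\Omega$,
\[
1_{\{(1+\eta)\lambda<r(x)\}}\leq\prod_{i=1}^m(1-Z_i)\leq1_{\{\lambda<r(x)\}}.
\]
Replacing the indicator in $G_\xi$ by this product costs at most $(1-(1+\eta)^{-2})\,\E\,r(x)^2\leq\eta$. Restricting the integral to $\lambda^2\leq T:=\lceil\log_2(1/\eta)\rceil$ costs at most $2^{-T}\leq\eta$. With $p$ and $k$ from Lemma \ref{lemma and}, the function
\[
F_\xi(x)=\E\int_0^{\sqrt T}2\lambda\,e^{\ii\xi\cdot(x+\lambda X_1)}\,p(Z_1,\dots,Z_m)\d\lambda
\]
is therefore within $(2+T)\eta$ of $G_\xi$ on $\Omega$. We choose $\eta=\eps^{C}$ with $C$ so large that $(2+T)\eta\,\|\mu\|\leq\eps$.

{\bf Step 3. Size estimates.} By \eqref{eq trapezoid}, each $Z_i$ is represented, as a function of $x$, by a measure with mass at most $C\log(1/\eta)$ and moment of order $1/2$ at most $C(\eta\lambda M_i)^{-1/2}$. The square root is subadditive and $\E M_i^{-1/2}<\infty$. Hence $F_\xi$ is represented by a measure $\mu_\xi$ with
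\[
\int(1+|\xi'|^{1/2})\d|\mu_\xi|(\xi')\leq CT\,\big(C\log(1/\eta)\big)^k\,\big(1+|\xi|^{1/2}+k\eta^{-1/2}\big).
\]
Consequently, $\tilde g+\int F_\xi\d\mu(\xi)$ satisfies the assumption of Lemma \ref{lemma fourier}(2) with $B=\eps^{-C}(C\log(1/\eps))^k$. If $\log(1/\eps)\leq m$, then $B\leq\eps^{-C}e^{C\Phi(m,\eps)}$ because $k\leq C\sqrt{m\log(1/\eps)}$. Otherwise, the same bound follows from $k\leq m$ and $(\log(1/\eps))^m\leq m^m/\eps$. Lemma \ref{lemma fourier}(2) provides the network.
\end{proof}

\subsection{Lower bounds}\label{section lower}
The constants in this section are absolute, except in Corollary \ref{corollary law} and Theorem \ref{theorem curse}. By Lemma \ref{lemma ridge}, a narrow network yields matrices of low rank. We play this against the following estimate, which is proved in Appendix \ref{appendix rank}.

\begin{lemma}\label{lemma rank}
There are $c,L_0>0$ such that the following holds for $s\in\N$ and $L_0\leq L\leq s/8$. Let $J=\lceil e^L\rceil$, $\mathbb G=\Z/4J\Z$ and $I=\{1,\dots,J\}\subseteq\mathbb G$. Every real matrix which is entrywise within $e^{-L}$ of
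\[
E(a,b)=\prod_{i=1}^s1_{\{a_i-b_i\notin I\}},\qquad a,b\in\mathbb G^s,
\]
has rank at least $\exp(c\sqrt{sL}\,\log L)$.
\end{lemma}

\begin{theorem}\label{theorem min}
Let $n$ be sufficiently large and $0<\eps\leq1/n$. If a sum of $N$ ridge functions is within $\eps$ of $\min\{y_1,\dots,y_n\}$ on $\ball\subseteq\R^n$, then $N\geq\exp(c\,\Phi(n,\eps))$.
\end{theorem}

\begin{proof}
Let $s=\lfloor(n-1)/8\rfloor$. We may assume that $\eps\geq e^{-s}$, since increasing $\eps$ to $e^{-s}$ changes $\Phi(n,\eps)$ by a bounded factor. We use the notation of Lemma \ref{lemma rank} with $L=\frac18\log(1/\eps)$.

{\bf Step 1. Writing $E$ as a difference of minima.} Split $\mathbb G$ into the blocks $I_j=\{jJ,\dots,jJ+J-1\}$ with $j\in\Z/4\Z$, and let $a'\in\{0,\dots,J-1\}$ be the position of $a\in\mathbb G$ in its block. We have $a-b\in I$ exactly if $a,b$ lie in the same block and $a'>b'$, or if $a$ lies in the block after that of $b$ and $a'\leq b'$. Equivalently, one of the eight integers
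\[
b'-a'+1+J1_{\{a\notin I_j\}}+J1_{\{b\notin I_j\}},\qquad a'-b'+J1_{\{a\notin I_{j+1}\}}+J1_{\{b\notin I_j\}}\qquad(j\in\Z/4\Z)
\]
is non-positive. Each of them is a function of $a$ plus a function of $b$, and has modulus at most $3J$.

For $a,b\in\mathbb G^s$, list these integers for all $s$ coordinates. Complete the list to a vector $t^1(a,b)\in\Z^n$ by appending ones, and to $t^0(a,b)\in\Z^n$ by appending zeros. Then
\[
E(a,b)=\min_it^1_i(a,b)-\min_it^0_i(a,b),\qquad|t^0|,\,|t^1|\leq R:=3J\sqrt n.
\]

{\bf Step 2. Comparing ranks.} Let $P$ be given by Lemma \ref{lemma ridge}. For large $n$, the matrix $R\,\big(P(t^1/R)-P(t^0/R)\big)$ has rank at most $2N(\lceil2n/\eps^2\rceil+1)\leq N\eps^{-4}$. It differs from $E$ entrywise by at most $4R\eps\leq24\,\eps^{3/8}\leq e^{-L}$. Lemma \ref{lemma rank} gives
\[
\log N\geq c\sqrt{sL}\,\log L-32L.
\]
Since $s\geq L\geq\frac18\log n$, the last term can be absorbed for large $n$.
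\end{proof}

On a flat domain, the solution of $-\Delta u=1$ with zero boundary values reveals the local thickness. This transfers lower bounds from concave functions to solutions of \eqref{eq pde}.

\begin{lemma}\label{lemma flat}
Let $n$ be sufficiently large, $0<\eps\leq n^{-10}$, $\delta=\eps^{1/8}$ and $h=\delta^2/(2\sqrt n)$. Let $\phi$ be a minimum of finitely many $1$-Lipschitz affine functions on $\R^n$ with $\phi(0)=0$. Let $W$ be an open convex polyhedron containing $\{|y|<2\}$, and assume that
\[
\Omega'=\{(y,t):y\in W,\ 0<t<h\,(3+\phi(y))\}
\]
lies in $9n\ball$. Let $u$ solve \eqref{eq pde} on $\Omega=\Omega'/(9n)$ with $f=1$, $g=0$. If $u$ is within $2\eps$ of a sum of $N$ ridge functions on $\Omega$, then $\phi$ is within $5\delta$ of a sum of $N$ ridge functions on $\ball\subseteq\R^n$.
\end{lemma}

\begin{proof}
Let $v$ be the solution on $\Omega'$ with the same data, and let $|y^0|\leq1$. For each affine piece $l$ of $\phi$, the function $\frac12t\,(h(3+l(y))-t)$ is positive on $\Omega'$ and has Laplacian $-1$. It therefore dominates $v$, and $2h^{-2}v(y^0,h)\leq2+\phi(y^0)$.

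For the opposite bound, let $H=h(3+\phi(y^0)-\delta)$, so that $h<H\leq4h$. The cylinder $\{|y-y^0|<\delta,\ 0<t<H\}$ lies in $\Omega'$. The function
\[
w(y,t)=\frac{1-\delta}2\,t\,(H-t)-\frac{H^2}{8\delta^2}\,|y-y^0|^2
\]
is non-positive on its boundary, and $-\Delta w=1-\delta+nH^2/(4\delta^2)\leq1-\delta+\delta^2\leq1$. Hence
\[
2h^{-2}v(y^0,h)\geq(1-\delta)(2+\phi(y^0)-\delta)\geq2+\phi(y^0)-4\delta.
\]

Rescale the approximation of $u$ to an approximation of $v$, restrict it to $t=h$, multiply by $2h^{-2}$ and subtract $2$. The result is a sum of $N$ ridge functions of $y$. Its distance from $\phi$ on $\ball$ is at most
\[
4\delta+2h^{-2}\cdot81n^2\cdot2\eps=4\delta+1296\,n^3\eps^{1/2}\leq5\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{theorem lower}
Let $m$ be sufficiently large and $0<\eps\leq m^{-10}$. There is a simplex $\Omega\subseteq\ball\subseteq\R^{m-1}$ with the following property. If a sum of $N$ ridge functions is within $2\eps$ on $\Omega$ of the solution of \eqref{eq pde} with $f=1$ and $g=0$, then
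\[
N\geq\exp\big(c\,\Phi(m,\eps)\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lemma flat} with $n=m-2$, $\phi(y)=\min_iy_i$ and $W=\{\sum_iy_i<2\sqrt n\}$. On $\Omega'$ we have $y_i+3>0$, $\sum_i(y_i+3)<5n$ and $t<5h$, so $\Omega'\subseteq9n\ball$. As $\Omega'\subseteq\R^{n+1}$ is bounded and defined by $n+2$ inequalities, it is a simplex. Since $5\eps^{1/8}\leq1/n$, Theorem \ref{theorem min} gives $\log N\geq c\,\Phi(n,5\eps^{1/8})\geq c'\,\Phi(m,\eps)$.
\end{proof}

Theorems \ref{theorem upper} and \ref{theorem lower} determine the logarithm of the worst-case width for $e^{-m}\leq\eps\leq m^{-10}$, because $\log(1/\eps)\leq\Phi(m,\eps)$ in this range. To state the corresponding result for norms, let
\[
K_\alpha(m,\eps)=\sup_{d,\,\Omega,\,f,\,g}\ \inf\Big\{\|F\|_{\B_\alpha(\Omega)}:\sup_\Omega|F-u|\leq\eps\Big\}.
\]
The supremum runs over all convex polytopes $\Omega\subseteq\ball\subseteq\R^d$ with at most $m$ facets and all data with $\|f\|_{\B_\alpha(\Omega)}+\|g\|_{\B_\alpha(\partial\Omega)}\leq1$. In particular, $K_\alpha(m,0)$ is the best constant in the regularity estimate.

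\begin{corollary}\label{corollary law}
Let $\alpha>0$. There are $c,C,m_0>0$ depending only on $\alpha$ such that
\[
c\,\Phi(m,\eps)\leq\log K_\alpha(m,\eps)\leq C\,\Phi(m,\eps)
\]
for $m\geq m_0$ and $e^{-m}\leq\eps\leq m^{-10}$. If $\alpha<1$, this holds for all $0\leq\eps\leq m^{-10}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{theorem upper} for $\eps\geq e^{-m}$ and Theorem \ref{theorem regularity} for $\eps<e^{-m}$. For the lower bound, monotonicity in $\eps$ lets us assume that $\eps\geq e^{-m}$. Consider the problem of Theorem \ref{theorem lower}, and let $F$ approximate its solution within $\eps$ with Barron norm at most $K$, where $K\geq1$. By both parts of Lemma \ref{lemma fourier}, $F$ is within $\eps$ of a network of width at most $(K/\eps)^C$. Hence $C\log K\geq c\,\Phi(m,\eps)-CL$ with $L=\log(1/\eps)$. Since $\Phi(m,\eps)\geq L\log L$ and $L\geq10\log m$, the last term can be absorbed for large $m$.
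\end{proof}

On simplices, the cost of polynomial accuracy is thus at most $\exp(d^{1/2+o(1)})$. With polynomially many facets, it can come close to the full curse of dimensionality. To show this, we use two results of Sherstov. For $\Theta:\{0,1\}^s\to\{0,1\}$, let $\widetilde\deg\,\Theta$ be the least degree of a real polynomial which is pointwise within $1/3$ of $\Theta$.
\begin{enumerate}
\item For every $\kappa>0$ and all large $s$, there is a conjunction $\Theta$ of clauses, each a disjunction of at most $C_\kappa$ literals, such that $\widetilde\deg\,\Theta\geq s^{1-\kappa}$ \cite{She22}.
\item Consider the matrix with rows $a=(a_{i,0},a_{i,1})_{i\leq s}\in\{0,1\}^{2s}$, columns $(b,b')\in\{0,1\}^{2s}$ and entries $\Theta\big((a_{i,b_i}\oplus b_i')_{i\leq s}\big)$. Every real matrix which is entrywise within $1/6$ of it has rank at least $2^{\widetilde\deg\,\Theta}/16$ \cite{She11}.
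\end{enumerate}

\begin{theorem}\label{theorem curse}
For every $\kappa\in(0,1)$ there is $C_\kappa$ such that, for all sufficiently large $d$, some convex polytope $\Omega\subseteq\ball\subseteq\R^d$ with at most $d^{C_\kappa}$ facets has the following property. Every sum of ridge functions which is within $d^{-24}$ on $\Omega$ of the solution of \eqref{eq pde} with $f=1$ and $g=0$ has at least $\exp(d^{1-\kappa})$ terms.
\end{theorem}

\begin{proof}
Let $n=d-1$ and $s=\lfloor n/4\rfloor$, and take $\Theta$ from (1) with $\kappa/2$ in place of $\kappa$. View the matrix in (2) as a function of $z=(a,b,b',0,\dots,0)\in\{0,1\}^n$. Each clause of $\Theta$ depends on a bounded number of the $z_i$, so this function is again a conjunction of at most $d^{C_\kappa}$ clauses of bounded length. To each of these, assign the sum of its literals $z_i$ or $1-z_i$. Let $\phi_0$ be the minimum of these affine functions and the constant $1$. Then $\phi_0$ agrees with the matrix at the points $z$.

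Apply Lemma \ref{lemma flat} with $\phi(y)=(\phi_0(\sqrt n\,y)-\phi_0(0))/n$, $W=(-2,2)^n$ and $\eps=d^{-24}$, and then Lemma \ref{lemma ridge}. An approximation of $u$ by $N$ ridge functions yields $N$ ridge polynomials of degree at most $d^7$ whose sum is within $10nd^{-3}\leq1/6$ of $\phi_0$ on $\{0,1\}^n$. Since $z$ is a function of the row plus a function of the column, (2) gives $N(d^7+1)\geq2^{s^{1-\kappa/2}}/16$.
\end{proof}

\section{Open Questions, Limitations, Future Work}\label{section open}

Our lower bounds concern the uniform norm and the worst case over polytopes. The extremal simplices are flat, with an aspect ratio which is polynomial in $m/\eps$, and a given polytope may be much easier. We also do not know the worst-case width for approximation in $L^2$ or $H^1$ with respect to the uniform probability measure on $\Omega$.

The constant $(2m)^{Cm}$ is optimal only when the dimension may grow with $m$. The joint dependence on $m$ and $d$ remains open. For instance, Theorem \ref{theorem upper} shows that about $d^2$ facets, up to logarithms, are needed before polynomial accuracy can require $e^{cd}$ neurons. Does any polynomial number of facets suffice?

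Convexity enters through the fact that a path stays in $\Omega$ exactly if it stays in each of $m$ half-spaces. Non-convex polytopes and operators with variable coefficients therefore need different arguments. Finally, our upper bounds assert the existence of good networks. They do not show that a training algorithm finds them.

\appendix

\section{Proof of Lemma \ref{lemma minimum}: Fourier analysis of the minimum}\label{appendix fourier}

Assume that $\|\rho\|_{C^2}=1$. For $z\in(0,\infty)^m$, expanding $1_{\{\lambda<\min_iz_i\}}=\prod_i(1-1_{\{|z_i|\leq\lambda\}})$ gives
\[
\Psi_a=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\Psi_{a,S},\qquad\Psi_{a,S}(z)=\int_0^\infty\rho(\lambda)e^{\ii\lambda a}\prod_{i\in S}1_{\{|z_i|\leq\lambda\}}\d\lambda.
\]
For every admissible, possibly complex-valued $\tilde\rho$, two integrations by parts show that
\begin{equation}\label{eq parts}
\Big|\int_0^\infty\tilde\rho(\lambda)e^{\ii\lambda b}\d\lambda\Big|\leq C\|\tilde\rho\|_{C^2}\langle b\rangle^{-2}.
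\end{equation}
This settles the constant term $S=\emptyset$, which is represented by a Dirac mass at the origin.

For $S\neq\emptyset$, the function $\Psi_{a,S}$ is continuous and compactly supported on $\R^S$, with Fourier transform
\[
\widehat\Psi_{a,S}(\zeta)=\int_0^\infty\rho(\lambda)e^{\ii\lambda a}\prod_{i\in S}\frac{2\sin(\lambda\zeta_i)}{\zeta_i}\d\lambda.
\]
We can write $2\sin(\lambda t)/t=\sum_\pm e^{\pm\ii\lambda t}h_\pm(\lambda,t)$ with $\|h_\pm(\cdot,t)\|_{C^2([0,2])}\leq C\langle t\rangle^{-1}$. Indeed, take $h_\pm=\pm1/(\ii t)$ for $|t|\geq1$, and $h_+=2e^{-\ii\lambda t}\sin(\lambda t)/t$, $h_-=0$ for $|t|<1$. By \eqref{eq parts},
\[
|\widehat\Psi_{a,S}(\zeta)|\leq C^m\sum_{\text{signs}}\Big\langle a+\sum_{i\in S}\pm\zeta_i\Big\rangle^{-2}\prod_{i\in S}\langle\zeta_i\rangle^{-1}.
\]

Fix the signs, put $b=a+\sum_{i\in S}\pm\zeta_i$, and consider the region where $|\zeta_j|=|\zeta|_\infty$. There $\langle a\rangle\leq m\langle b\rangle\langle\zeta_j\rangle$, and so
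\[
\langle\zeta_j\rangle^{\beta-1}\leq\Big(\frac{m\langle b\rangle}{\langle a\rangle}\Big)^{1-\beta'}\prod_{i\in S\setminus\{j\}}\langle\zeta_i\rangle^{-(\beta'-\beta)/m}.
\]
Integrating first in $\zeta_j$, we find that the integral of $\langle\zeta_j\rangle^\beta\langle b\rangle^{-2}\prod_{i\in S}\langle\zeta_i\rangle^{-1}$ over this region is at most
\[
m\langle a\rangle^{\beta'-1}\int_{\R^S}\langle b\rangle^{-1-\beta'}\prod_{i\in S\setminus\{j\}}\langle\zeta_i\rangle^{-1-(\beta'-\beta)/m}\d\zeta
=m\langle a\rangle^{\beta'-1}\,\frac2{\beta'}\Big(\frac{2m}{\beta'-\beta}\Big)^{|S|-1}.
\]
There are at most $m4^m$ choices of $j$, $S$ and the signs. Fourier inversion on each coordinate subspace $\R^S$ now gives the measure $\nu_a$ and the claimed bound. \qed

\section{Proof of Lemma \ref{lemma rank}: Approximate rank}\label{appendix rank}

Let $\eta=e^{-L}$, and let $M$ be a matrix of rank $R$ which is entrywise within $\eta$ of $E$.

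{\bf Step 1. Symmetrization.} Let $F(x)$ be the average of $M(b+x,b)$ over $b\in\mathbb G^s$. Then $|F(x)-\prod_i1_{\{x_i\notin I\}}|\leq\eta$. The coefficients $\hat F(\xi)$ in the expansion of $F$ into characters are the diagonal entries of $M/|\mathbb G|^s$ in the orthonormal basis of characters. Comparing the trace norm with the Frobenius norm, we obtain
\[
\sum_\xi|\hat F(\xi)|\leq\frac{\|M\|_{\mathrm{tr}}}{|\mathbb G|^s}\leq\frac{\sqrt R\,\|M\|_{\mathrm F}}{|\mathbb G|^s}\leq2\sqrt R.
\]

{\bf Step 2. An analytic family of measures.} Let $H=\sum_{j=1}^J1/j\geq L$. Let $\nu_\pm$ be the probability measure on $\mathbb G$ with mass $1/(jH)$ at $\pm j$ for $1\leq j\leq J$, and let $\nu_0$ be uniform on $\mathbb G\setminus I$. For complex $z$, put
\[
\mu_z=\tfrac12\nu_0+\tfrac12\nu_-+\tfrac z2(\nu_+-\nu_-),\qquad q(z)=\int F\d\mu_z^{\otimes s}.
\]
The integral of a non-trivial character of $\mathbb G$ against $\nu_0$ has modulus at most $|I|/|\mathbb G\setminus I|=1/3$. Against $\nu_+-\nu_-$, it has modulus at most $4/H$, by the classical bound $|\sum_{j\leq J}\sin(jt)/j|\leq2$. The trivial character has integral $1$ against $\mu_z$. Hence for $|z|\leq L/6$, all characters have integrals of modulus at most one against $\mu_z$, and the polynomial $q$ satisfies
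\begin{equation}\label{eq disc}
|q(z)|\leq2\sqrt R\qquad\text{for }|z|\leq L/6.
\end{equation}
For $z\in[0,1]$, on the other hand, $\mu_z$ is a probability measure with $\mu_z(I)=z/2$, so $|q(z)-(1-z/2)^s|\leq\eta$. Thus $q(0)\geq1-\eta$, and $|q|\leq2\eta$ on $[z_0,1]$ with $z_0=2L/s\leq1/4$.

{\bf Step 3. Chebyshev's estimate.} Let $k=\lfloor\sqrt{sL}/10\rfloor$, and suppose that $2\sqrt R\,(L/6)^{-k}\leq\eta$. By \eqref{eq disc} and Cauchy's estimate, the Taylor polynomial $p$ of $q$ of order $k$ is then within $\eta$ of $q$ on $[0,1]$, provided that $L\geq12$. The extremal property of Chebyshev polynomials gives
\[
1-2\eta\leq|p(0)|\leq\Big(\frac{1+\sqrt{z_0}}{1-\sqrt{z_0}}\Big)^k\max_{[z_0,1]}|p|\leq3\eta\,e^{3k\sqrt{z_0}}\leq3e^{-L/2}.
\]
This is false for large $L$. We conclude that $\log(2\sqrt R)\geq k\log(L/6)-L$. Since $\sqrt{sL}\geq L$, the claim follows for a sufficiently large $L_0$. \qed

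\begin{thebibliography}{BCWZ99}

\bibitem[Bar93]{Bar93}
A.~R. Barron.
\newblock Universal approximation bounds for superpositions of a sigmoidal function.
\newblock {\em IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem[BCWZ99]{BCWZ99}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka.
\newblock Bounds for small-error and zero-error quantum algorithms.
\newblock In {\em 40th Symposium on Foundations of Computer Science}, pages 358--368, 1999.

\bibitem[BW16]{BW16}
M.~Braverman and O.~Weinstein.
\newblock A discrepancy lower bound for information complexity.
\newblock {\em Algorithmica}, 76:846--864, 2016.

\bibitem[CH25]{CH25}
Z.~Chen and L.~Huang.
\newblock Barron space representations for elliptic PDEs with homogeneous boundary conditions.
\newblock {\em arXiv:2508.07559}, 2025.

\bibitem[CLL21]{CLL21}
Z.~Chen, J.~Lu, and Y.~Lu.
\newblock On the representation of solutions to elliptic PDEs in Barron spaces.
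\newblock {\em Advances in Neural Information Processing Systems}, 34:6454--6465, 2021.

\bibitem[DS27]{DS27}
Depth separation and sharp approximation bounds under product distributions.
\newblock Preprint, {\em arXiv:2612.41251}.

\bibitem[dW08]{dW08}
R.~de~Wolf.
\newblock A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions.
\newblock {\em Quantum Information and Computation}, 8(10):943--950, 2008.

\bibitem[EW20]{EW20}
W.~E and S.~Wojtowytsch.
\newblock Some observations on high-dimensional partial differential equations with Barron data.
\newblock {\em arXiv:2012.01484}, 2020.

\bibitem[EY18]{EY18}
W.~E and B.~Yu.
\newblock The Deep Ritz method: A deep learning-based numerical algorithm for solving variational problems.
\newblock {\em Communications in Mathematics and Statistics}, 6(1):1--12, 2018.

\bibitem[GH22]{GH22}
P.~Grohs and L.~Herrmann.
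\newblock Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions.
\newblock {\em IMA Journal of Numerical Analysis}, 42(3):2055--2082, 2022.

\bibitem[HSSB24]{HSSB24}
T.~J. Heeringa, L.~Spek, F.~L. Schwenninger, and C.~Brune.
\newblock Embeddings between Barron spaces with higher-order activation functions.
\newblock {\em Applied and Computational Harmonic Analysis}, 73:101691, 2024.

\bibitem[HV22]{HV22}
X.~Huang and E.~Viola.
\newblock Approximate degree, weight, and indistinguishability.
\newblock {\em ACM Transactions on Computation Theory}, 14(1), 2022.

\bibitem[KOS04]{KOS04}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio.
\newblock Learning intersections and thresholds of halfspaces.
\newblock {\em Journal of Computer and System Sciences}, 68(4):808--840, 2004.

\bibitem[KP70]{KP70}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski.
\newblock The main triangle projection in matrix spaces and its applications.
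\newblock {\em Studia Mathematica}, 34:43--68, 1970.

\bibitem[LLW21]{LLW21}
Y.~Lu, J.~Lu, and M.~Wang.
\newblock A priori generalization analysis of the Deep Ritz method for solving high dimensional elliptic partial differential equations.
\newblock In {\em Conference on Learning Theory}, pages 3196--3241, 2021.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem[Mai99]{Mai99}
V.~E. Maiorov.
\newblock On best approximation by ridge functions.
\newblock {\em Journal of Approximation Theory}, 99(1):68--94, 1999.

\bibitem[Raz03]{Raz03}
A.~A. Razborov.
\newblock Quantum communication complexity of symmetric predicates.
\newblock {\em Izvestiya: Mathematics}, 67(1):145--159, 2003.

\bibitem[RPK19]{RPK19}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
\newblock Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
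\newblock {\em Journal of Computational Physics}, 378:686--707, 2019.

\bibitem[She11]{She11}
A.~A. Sherstov.
\newblock The pattern matrix method.
\newblock {\em SIAM Journal on Computing}, 40(6):1969--2000, 2011.

\bibitem[She22]{She22}
A.~A. Sherstov.
\newblock The approximate degree of DNF and CNF formulas.
\newblock In {\em 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem[SRV24]{SRV24}
I.~Safran, D.~Reichman, and P.~Valiant.
\newblock How many neurons does it take to approximate the maximum?
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2024. arXiv:2307.09212.

\bibitem[VW24]{VW24}
M.~Vaishampayan and S.~Wojtowytsch.
\newblock Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective.
\newblock {\em arXiv:2412.07728}, 2024.

\bibitem[Woj26]{Woj26}
S.~Wojtowytsch.
\newblock Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method.
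\newblock {\em arXiv:2607.25100}, 2026.

\end{thebibliography}

\end{document}
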